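# Constant-Factor Approximation Algorithms for Directed Multicuts of Quadratic Size

Claude

*Autonomous unpublished manuscript*

In the Uncapacitated Directed Multicut (UDM) problem we must delete as few edges as possible from a simple $n$-node digraph so that no path joins any of the given ordered pairs. Kortsarts, Kortsarz, and Nutov gave an algorithm whose ratio improves as the optimum $opt$ grows; for $opt=\alpha n^2$ it is $O(\alpha^{-1/3}\log^{2/3}n)$. We show that for fixed $\alpha$ the ratio need depend on neither $n$ nor $\alpha$. For every fixed $\varepsilon>0$, a combinatorial $O(n^3)$-time algorithm finds a multicut of size at most $2\cdot opt+\varepsilon n^2$, and a slower polynomial-time algorithm replaces 2 by 1.9999. For undirected graphs, the best constant in such a guarantee is exactly 2, assuming the Unique Games Conjecture and P ≠ NP. In this regime the directed problem is therefore the easier one. Assuming the Small Set Expansion Hypothesis and P ≠ NP, the directed constant is at least 3/2.

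**Keywords:** directed graphs; multicuts; approximation; regularity lemma

## 1. INTRODUCTION AND PRELIMINARIES

The input to UDM is a simple digraph $G=(V,E)$ on $n$ nodes and a set $K$ of ordered pairs of distinct nodes. A *$K$-path* is an $(s,t)$-path with $(s,t)\in K$, and a *multicut* is an edge set that meets every $K$-path. We seek a multicut of minimum size, and denote this size by $opt$.

We first recall what is known. Undirected multicut has an $O(\log|K|)$-approximation [11]. For digraphs, rounding the multicommodity flow relaxation has given the ratios $O(\sqrt{n\log n})$ [7], $O(\sqrt n)$ [12], $\tilde O(n^{11/23})$ [1], and recently $n^{1/3+o(1)}$ [6]. Chuzhoy and Khanna [8] proved that this relaxation has a polynomial gap, and that the problem has no $2^{\log^{1-\varepsilon}n}$-approximation unless NP ⊆ ZPP. This confirmed the suspicion, voiced in [13], that directions make multicut harder.

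Kortsarts, Kortsarz, and Nutov [13] exploited the simplicity of the graph to find a multicut of size $O((n\log n\cdot opt)^{2/3})$. Large optima are thus easier to approximate, and it is natural to ask how far this goes. When $opt\ge\alpha n^2$ for a fixed $\alpha>0$, is there a constant ratio, and must it deteriorate as $\alpha\to0$?

Call $\rho$ a *dense ratio* for a multicut problem if, for every fixed $\varepsilon>0$, some deterministic polynomial-time algorithm always finds a multicut of size at most $\rho\cdot opt+\varepsilon n^2$. On instances with $opt\ge\alpha n^2$ this gives ratios arbitrarily close to $\rho$, however small the constant $\alpha$ is. We know of no earlier finite dense ratio for UDM.

Two standard approaches do not supply one. The schemes for dense problems in [3, 10] tolerate a small fraction of violated constraints, whereas here every pair of $K$ must be separated. A comparison with the flow relaxation fails as well. To see this, take a UDM instance with an arbitrarily large gap [8]. Replace each node by $b$ copies, and each edge and each pair by its $b^2$ copies. The fractional optimum grows by a factor of at most $b^2$. The integral optimum grows by a factor of at least $b^2$, as one sees by keeping a random copy of each node. So the gap persists as $b\to\infty$, while $opt/n^2$ does not decrease.

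Nevertheless, we prove the following.

**Theorem 1.1.** *For every fixed $\varepsilon>0$, UDM has a combinatorial algorithm with running time $O(n^3)$ that finds a multicut of size at most $2\cdot opt+\varepsilon n^2$.*

With linear programming one can pass below 2.

**Theorem 1.2.** *The number 1.9999 is a dense ratio for UDM.*

This small improvement matters because it is impossible for undirected graphs.

**Theorem 1.3.**

*(i) The number 2 is a dense ratio for multicut in simple uncapacitated undirected graphs. If the Unique Games Conjecture holds and P ≠ NP, no smaller number is.*

*(ii) If the Small Set Expansion Hypothesis [17] holds and P ≠ NP, no number below $3/2$ is a dense ratio for UDM.*

A proof of the Unique Games Conjecture has been announced in [16]; we keep it as an explicit hypothesis. We do not determine the best dense ratio for UDM. Our running times have a tower-type dependence on $1/\varepsilon$, so the results give nothing new when $opt\le n^{2-\Omega(1)}$.

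Theorems 1.1, 1.2, and 1.3 are proved in Sections 2, 3, and 4.

For $A,B\subseteq V$, let $e(A,B)$ be the number of edges from $A$ to $B$. An edge $st$ with $(s,t)\in K$ lies in every multicut, so our algorithms delete such edges first, and we assume that there are none. We also assume $\varepsilon<1$. It suffices to prove additive errors of $O(\varepsilon n^2)$, since $\varepsilon$ can be rescaled.

**Remark.** The greedy removal of short paths is Phase 1 of [13]. Labeling a node by the parts of a regular partition in which it has many neighbors is a device from the study of chromatic thresholds; see [14]. The conditioning argument in Lemma 3.1 is that of [5, 18], used with Sherali–Adams relaxations in [19]. The main new ingredient is the threshold argument based on Lemma 2.2, which separates all pairs of $K$ while losing only an absolute constant.

## 2. THE COMBINATORIAL ALGORITHM

**Definition 2.1.** A *template* is a digraph $T$, with loops allowed, whose nodes are called *labels*. We write $xy\in T$ if $xy$ is an edge of $T$, and $x\Rightarrow z$ if $T$ has an $(x,z)$-walk with at least three edges. A labeling $\lambda:V\to V(T)$ is *valid* if $\lambda(s)\Rightarrow\lambda(t)$ holds for no $(s,t)\in K$. An edge $uv\in E$ is *bad* if $\lambda(u)\lambda(v)\notin T$.

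**Lemma 2.1.** *There is an integer $L=L(\varepsilon)$ such that for every multicut $C$ there are a template with $L$ labels and a valid labeling with at most $\varepsilon n^2$ bad edges outside $C$.*

**Proof.** Let $H=G-C$ and $\gamma=\varepsilon/7$. Write $d(A,B)$ for the density of the edges of $H$ from $A$ to $B$. A pair $(X,Y)$ is *regular* if $|d(A,B)-d(X,Y)|\le\gamma$ for all $A\subseteq X$ and $B\subseteq Y$ with $|A|\ge\gamma|X|$ and $|B|\ge\gamma|Y|$.

By the directed regularity lemma [2], there is an $M=M(\gamma)$ with the following property. If $n\ge M$, then $V$ has a partition $V_0,V_1,\dots,V_k$ with $1/\gamma\le k\le M$, $|V_0|\le\gamma n$, and $|V_1|=\dots=|V_k|$, in which all but $\gamma k^2$ of the ordered pairs $(V_i,V_j)$ with distinct $i,j\ge1$ are regular. Set $L=M4^M+1$; unused labels are left isolated. If $n<M$, take $T=H$ and the identity labeling.

Otherwise, call a pair $(i,j)$ of distinct positive indices *solid* if $(V_i,V_j)$ is regular and has density greater than $\gamma$. Let $O(v)$ be the set of $j\ge1$ such that $v$ has at least $\gamma|V_j|$ out-neighbors in $V_j$ in the graph $H$. Define $I(v)$ likewise with in-neighbors. The nodes of $V_0$ get one isolated label, and $v\in V_i$ with $i\ge1$ gets the label $(i,O(v),I(v))$. The template has an edge from $(i,O,I)$ to $(j,O',I')$ if $(i,j)$ is solid, $j\in O$, and $i\in I'$.

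At most $2\gamma n^2$ edges of $H$ touch $V_0$. Every other bad edge $uv$ of $H$, with $u\in V_i$ and $v\in V_j$, is of one of five kinds: $i=j$; the pair is irregular; the pair has density at most $\gamma$; $j\notin O(u)$; or $i\notin I(v)$. There are at most $\gamma n^2$ edges of each kind, so the total is at most $\varepsilon n^2$.

To prove validity, consider a walk with $q\ge3$ edges from $\lambda(s)$ to $\lambda(t)$, and let $i_0,\dots,i_q$ be the first coordinates of its labels. Let $U$ be the set of nodes reachable from $s$ in $H$. Since $i_1\in O(s)$, the set $U$ contains at least a $\gamma$ fraction of $V_{i_1}$. No edge of $H$ leaves $U$ and $(i_1,i_2)$ is solid, so $U$ misses less than a $\gamma$ fraction of $V_{i_2}$. As $\gamma<1/2$, we can repeat this step, and $U$ misses less than a $\gamma$ fraction of $V_{i_{q-1}}$. Since $i_{q-1}\in I(t)$, some in-neighbor of $t$ in $H$ lies in $U$. Thus $t\in U$, and $(s,t)\notin K$. ∎

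The algorithm will not find this labeling. Instead, it will benefit from the distributions of the labels on large sets of nodes.

**Definition 2.2.** For an ordered pair $(\mu,\nu)$ of probability distributions on the labels, let
$$r_\nu(x)=\nu\{y:xy\notin T\},\qquad c_\mu(y)=\mu\{x:xy\notin T\},$$
$$\mathrm{Row}(b)=\mu\{x:r_\nu(x)\ge b\},\qquad \mathrm{Col}(a)=\nu\{y:c_\mu(y)\ge a\}.$$
Let $\delta(\mu,\nu)$ be the probability that $xy\notin T$ for independent $x\sim\mu$ and $y\sim\nu$. An *$a\times b$ hole* consists of label sets $X,Y$ with $\mu(X)\ge a$, $\nu(Y)\ge b$, and no edge of $T$ from $X$ to $Y$.

Both $r_\nu(x)$ and $c_\mu(y)$ have mean $\delta(\mu,\nu)$. Hence each of Row and Col has integral $\delta(\mu,\nu)$ over $[0,1]$. Also,
$$\text{an }a\times b\text{ hole implies }\ \mathrm{Row}(b)\ge a\ \text{ and }\ \mathrm{Col}(a)\ge b.\tag{1}$$

**Lemma 2.2.** *Let $q\ge2$, let $\nu_1,\dots,\nu_q$ be distributions on the labels, and let $\theta_1,\dots,\theta_q\in(0,1)$. Suppose that for each $i<q$ the pair $(\nu_i,\nu_{i+1})$ has no $\theta_i\times(1-\theta_{i+1})$ hole. If $r_{\nu_1}(x)<1-\theta_1$ and $c_{\nu_q}(z)<\theta_q$, then $x\Rightarrow z$.*

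**Proof.** Let $X_i$ be the set of ends of the walks with exactly $i$ edges that start at $x$. Then $\nu_1(X_1)>\theta_1$. No edge goes from $X_i$ to the complement of $X_{i+1}$, so $\nu_i(X_i)>\theta_i$ implies $\nu_{i+1}(X_{i+1})>\theta_{i+1}$. Thus $\nu_q(X_q)>\theta_q>c_{\nu_q}(z)$, and some label of $X_q$ has an edge to $z$. This gives a walk with $q+1\ge3$ edges. ∎

We need the weak regularity lemma of Frieze and Kannan [10]. The deterministic form below follows by applying Theorem 2.1 of [9] to the adjacency matrix and taking the common refinement of the sets it returns.

**Theorem 2.3 (Weak Regularity Lemma).** *For every fixed $\eta>0$, one can find in $O(n^2)$ time a partition $P_1,\dots,P_k$ of $V$, with $k$ bounded in terms of $\eta$, such that for all $A,B\subseteq V$,*
$$\Big|e(A,B)-\sum_{i,j}e(P_i,P_j)\frac{|A\cap P_i|}{|P_i|}\frac{|B\cap P_j|}{|P_j|}\Big|\le\eta n^2 .$$

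Fix such a partition, and let $Q$ be a digraph on $\{1,\dots,k\}$, with loops allowed. Let $G_Q$ consist of the edges of $G$ that go from some $P_i$ to some $P_j$ with $ij\in Q$. The *out-star* $(s,j)$ is the set of edges of $G_Q$ from $s$ to $P_j$. The *in-star* $(i,t)$ is the set of edges of $G_Q$ from $P_i$ to $t$.

Form a bipartite graph whose nodes are the $kn$ out-stars and the $kn$ in-stars, weighted by their sizes. Join $(s,j)$ to $(i,t)$ if $(s,t)\in K$ and $Q$ has a $(j,i)$-walk with at least one edge. Let $B_Q$ consist of the edges outside $G_Q$, together with the stars in a minimum weight vertex cover of this bipartite graph.

**Lemma 2.4.** *Suppose that every $K$-path has at least three edges. Then every $B_Q$ is a multicut. For a suitable $\eta=\eta(\varepsilon)$, some $Q$ satisfies $|B_Q|\le2\cdot opt+14\varepsilon n^2$.*

**Proof.** Consider a $K$-path $s,v_1,\dots,v_q,t$ in $G_Q$, with $v_1\in P_j$ and $v_q\in P_i$. Since $q\ge2$, the stars $(s,j)$ and $(i,t)$ are joined. So $B_Q$ contains the first or the last edge of the path, and $B_Q$ is a multicut.

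Apply Lemma 2.1 to an optimal multicut. This gives a template $T$ and a valid labeling $\lambda$ with at most $opt+\varepsilon n^2$ bad edges. Fix a set of $N=N(\varepsilon)$ distributions on $L$ labels such that every distribution is within total variation distance $\varepsilon$ of one of them. From this set choose $\mu_i$ within distance $\varepsilon$ of the distribution of $\lambda$ on $P_i$. The *type* of $v\in P_i$ is $\tau(v)=(\lambda(v),\mu_i)$. There are at most $LN$ types, and we set $\eta=\varepsilon/(LN)^2$.

For every function $g$ from pairs of types to $[0,1]$,
$$\Big|\sum_{uv\in E}g(\tau(u),\tau(v))-\sum_{i,j}e(P_i,P_j)\mathop{\mathbb E}_{x\sim\mu_i,\,y\sim\mu_j}g\big((x,\mu_i),(y,\mu_j)\big)\Big|\le3\varepsilon n^2.\tag{2}$$
Indeed, applying Theorem 2.3 to each pair of type classes gives this estimate with error $\varepsilon n^2$, with $x$ and $y$ drawn from the true label distributions of $P_i$ and $P_j$. Drawing them from $\mu_i$ and $\mu_j$ changes each expectation by at most $2\varepsilon$. Taking $g$ to be the indicator of a bad edge, we get
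$$\sum_{i,j}e(P_i,P_j)\,\delta(\mu_i,\mu_j)\le opt+4\varepsilon n^2.\tag{3}$$

Fix $\theta\in(0,1)$. Let $Q$ consist of the pairs $ij$ for which $(\mu_i,\mu_j)$ has no $\theta\times(1-\theta)$ hole. Select the out-star $(s,j)$ if $r_{\mu_j}(\lambda(s))\ge1-\theta$, and the in-star $(i,t)$ if $c_{\mu_i}(\lambda(t))\ge\theta$. If two joined stars were both unselected, Lemma 2.2 would give $\lambda(s)\Rightarrow\lambda(t)$ for a pair of $K$. Hence the selected stars form a vertex cover.

Charge 1 to each edge outside $G_Q$, and charge each edge of $G_Q$ the number of selected stars that contain it. The total charge is at least $|B_Q|$. The charge of an edge is at most 2 and depends only on the types of its ends.

Let $\mathrm{Row}_{ij}$ and $\mathrm{Col}_{ij}$ refer to the pair $(\mu_i,\mu_j)$. If $ij\in Q$, the expected charge under $x\sim\mu_i$, $y\sim\mu_j$ is $\mathrm{Row}_{ij}(1-\theta)+\mathrm{Col}_{ij}(\theta)$. If $ij\notin Q$ it is 1, which by (1) is at most the same sum. Applying (2) to half the charge gives
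$$|B_Q|\le\sum_{i,j}e(P_i,P_j)\big(\mathrm{Row}_{ij}(1-\theta)+\mathrm{Col}_{ij}(\theta)\big)+6\varepsilon n^2 .$$
By (3), the average of the right-hand side over $\theta\in(0,1)$ is at most $2\cdot opt+14\varepsilon n^2$. ∎

Theorem 1.1 follows from the next procedure, which starts with $A=\emptyset$.

**Phase 1:** While $G$ has a $K$-path $P$ with two edges, add $P$ to $A$ and delete its edges from $G$.

**Phase 2:** Partition the remaining graph as in Theorem 2.3. Compute $B_Q$ for every $Q$, and output $A$ together with the smallest $B_Q$.

The paths of Phase 1 are edge-disjoint, so every multicut has at least $|A|/2$ edges in $A$. The remaining instance therefore has optimum at most $opt-|A|/2$. By Lemma 2.4, the output is a multicut of size at most $2\cdot opt+14\varepsilon n^2$.

Phase 1 needs to inspect each triple of nodes only once. Phase 2 solves $2^{k^2}$ bipartite vertex cover problems, each by one minimum cut computation on $2kn+2$ nodes. For fixed $\varepsilon$ the total time is $O(n^3)$. This proves Theorem 1.1.

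## 3. A DENSE RATIO BELOW 2

**Definition 3.1.** A *fractional labeling* over a template $T$ consists of a distribution $\mu_v$ on the labels for each node $v$, and a number $w_e$ for each edge $e$, such that:

(a) $w_{uv}\ge\delta(\mu_u,\mu_v)$ for all $uv\in E$;

(b) $w_{sv}+w_{vt}\ge1$ for every $K$-path $s,v,t$;

(c) $\mu_s(X)+\mu_t(Z)\le1$ whenever $(s,t)\in K$ and $x\Rightarrow z$ for all $x\in X$, $z\in Z$.

Its *value* is $\sum_e w_e$.

**Lemma 3.1.** *Fix $T$ and $\varepsilon$. Suppose that some multicut $C$ contains all the bad edges of some valid labeling into $T$. Then, without knowing either, one can find in polynomial time a fractional labeling of value at most $|C|+\varepsilon n^2$.*

**Proof.** Let $T$ have $L$ labels, and put $q=\lceil\varepsilon^{-2}\ln L\rceil$. We solve the following linear program. For each set $S$ of at most $q+2$ nodes, it has a probability distribution on the labelings $\lambda_S$ of $S$. These distributions must agree on common subsets, and $\Pr[\lambda(s)\Rightarrow\lambda(t)]=0$ for $(s,t)\in K$. For each $S$ with $|S|\le q$, each labeling $a$ of $S$, and each edge $e$, there is also a variable $w^{S,a}_e$. We minimize $W$ subject to
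$$w_{uv}^{S,a}\ge\Pr[\lambda_S=a,\ uv\text{ is bad}],\qquad w_{sv}^{S,a}+w_{vt}^{S,a}\ge\Pr[\lambda_S=a],\qquad\sum_{a,e}w_e^{S,a}\le W,$$
where $uv$ ranges over the edges and $s,v,t$ over the two-edge $K$-paths. The assumed labeling and $C$ give an integral solution, so $W\le|C|$.

Given $S$ and $a$ with $|S|\le q$ and $p=\Pr[\lambda_S=a]>0$, let $\mu_v$ be the law of $\lambda(v)$ conditioned on $\lambda_S=a$. Put
$$w_{uv}=\max\{w_{uv}^{S,a}/p,\ \delta(\mu_u,\mu_v)\}.$$
Conditions (a) and (b) are immediate. Condition (c) holds because the events $\lambda(s)\in X$ and $\lambda(t)\in Z$ occur together with probability zero. Moreover, $w_{uv}\le w_{uv}^{S,a}/p+D_{uv}$, where $D_{uv}$ is the total variation distance between the conditional law of $(\lambda(u),\lambda(v))$ and $\mu_u\times\mu_v$.

For any nodes $u_1,\dots,u_{q+1},v$, the chain rule for mutual information gives
$$\sum_{j=1}^{q+1}I\big(\lambda(u_j);\lambda(v)\mid\lambda(u_1),\dots,\lambda(u_{j-1})\big)\le\ln L .$$
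Average this over all choices of the nodes. It follows that for some $S$ with $|S|\le q$, the mean of $I(\lambda(u);\lambda(v)\mid\lambda_S)$ over $(u,v)\in V^2$ is at most $\varepsilon^2$. By the inequalities of Pinsker and Jensen, $\mathbb E_a\sum_{u,v}D_{uv}\le\varepsilon n^2$. So some $a$ yields value at most $W+\varepsilon n^2$, and we try all $S$ and $a$. ∎

**Lemma 3.2.** *Given a fractional labeling, there is a random edge set that meets every $K$-path with at least three edges and contains each edge $uv$ with probability at most $1.9992\,\delta(\mu_u,\mu_v)$.*

**Proof.** When discussing an edge $uv$, we let $\delta$, $r$, $c$, Row, Col, and holes refer to $(\mu_u,\mu_v)$. In expectations, $r=r(x)$ and $c=c(y)$ for independent $x\sim\mu_u$ and $y\sim\mu_v$.

Given $\psi\in(0,1)$ and a threshold $\theta_v\in(0,1)$ for each node, the *threshold rule* deletes $uv$ if
$$\mathrm{Row}(1-\theta_v)\ge\psi,\quad\text{or}\quad\mathrm{Col}(\theta_u)\ge1-\psi,\quad\text{or there is a }\theta_u\times(1-\theta_v)\text{ hole}.$$
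Suppose that a $K$-path $s,v_1,\dots,v_q,t$ with $q\ge2$ survives. Put
$$X=\{x:r_{\mu_{v_1}}(x)<1-\theta_{v_1}\},\qquad Z=\{z:c_{\mu_{v_q}}(z)<\theta_{v_q}\}.$$
Then $\mu_s(X)>1-\psi$ and $\mu_t(Z)>\psi$. By Lemma 2.2, $x\Rightarrow z$ for all $x\in X$ and $z\in Z$, contradicting (c). So no such path survives.

We mix three rules, and write $p_i$ for the probability that Rule $i$ deletes $uv$.

*Rule 1.* Use the threshold rule with a uniform $\psi$ and one common threshold $\theta$, independent of $\psi$, with distribution function $F(t)=3t^2-2t^3$. By (1), a $\theta\times(1-\theta)$ hole implies one of the first two deletion conditions. Since $1-\theta$ has the same law as $\theta$,
$$p_1\le\mathbb E F(r)+\mathbb E F(c).$$

*Rule 2.* Choose a uniform $\psi$ and, independently, a label $y_v\sim\mu_v$ for each node. Delete $uv$ if $y_uy_v\notin T$, or $c(y_v)\ge\psi$, or $r(y_u)\ge1-\psi$. A surviving path as above would contradict (c), with $X$ the in-neighbors of $y_{v_1}$ and $Z$ the out-neighbors of $y_{v_q}$. Counting the last two conditions only when $y_uy_v\in T$, we get
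$$p_2\le\delta+\mathbb E[r(1-r)]+\mathbb E[c(1-c)].$$

Put $\Delta=\mathbb E[r(r-\frac12)^2]+\mathbb E[c(c-\frac12)^2]$. Since $\mathbb E r=\mathbb E c=\delta$, adding the two bounds gives
$$(p_1+p_2)/2\le2\delta-\Delta.\tag{4}$$

*Rule 3.* Use the threshold rule with $\psi=9/10$ and independent thresholds, each equal to $3/4$ with probability $2/3$ and to $1/4$ otherwise. We claim that
$$p_3\le1.8\,\delta+249\,\Delta.\tag{5}$$

If $\mathrm{Row}(3/4)\ge1/10$ or $\mathrm{Col}(3/4)\ge1/10$, then $\Delta\ge3/640>1/249$, and (5) holds. So assume that both are below $1/10$. By (1) there is no $\frac34\times\frac14$ hole. Hence, when $\theta_u=3/4$, the edge survives unless $\theta_v=3/4$ and $\mathrm{Row}(1/4)\ge9/10$. Two cases remain.

Suppose first that $\mathrm{Row}(1/4)\ge9/10$. Then $p_3\le1-\frac23\cdot\frac13=\frac79$. For $t\ge1/4$ and $d=\frac12-t$,
$$1.8t+249td^2\ge0.9-1.8d+62d^2\ge0.88 .$$
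So the right-hand side of (5) is at least $0.9\cdot0.88>7/9$.

Suppose next that $\mathrm{Row}(1/4)<9/10$. Then $p_3\le1/3$, which proves (5) if $\delta\ge1/5$. If $\delta<1/40$, then $\mathrm{Col}(1/4)\le4\delta<1/10$ and there is no $\frac14\times\frac14$ hole, so $p_3=0$. For $\delta\in[1/40,1/5]$ we use the identity
$$rc+2\left(r-\tfrac12\right)^2+2\left(c-\tfrac12\right)^2=\tfrac15+\tfrac54\left(r+c-\tfrac45\right)^2+\tfrac34(r-c)^2 .$$
Multiply it by the indicator of $xy\notin T$ and take expectations. As $\mathbb E[rc]=\delta^2$, this gives $\delta^2+2\Delta\ge\delta/5$. The right-hand side of (5) is thus at least $1.8\delta+124.5\,\delta(\frac15-\delta)$. This concave function exceeds $1/3$ at both $1/40$ and $1/5$, so (5) is proved.

Finally, use Rule 3 with probability $1/250$, and each of the other rules with probability $249/500$. By (4) and (5), the edge is deleted with probability at most $(498+1.8)\delta/250=1.9992\,\delta$. ∎

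To prove Theorem 1.2 it remains to cut the two-edge paths. Let $\kappa=3\cdot10^{-5}$. Independently of all other choices, each node $v$ picks a uniform $h_v\in\{\frac12-\kappa,\frac12+\kappa\}$. In addition to the edges from Lemma 3.2, delete $uv$ if $w_{uv}\ge h_v$ or $w_{uv}\ge1-h_u$. By (b), every $K$-path $s,v,t$ loses an edge, so the result is a multicut.

An edge $uv$ with $w_{uv}=w$ is deleted with probability at most $1.9999w$:

- If $w<\frac12-\kappa$, the new step does not affect it.
- If $w\ge\frac12+\kappa$, then $1.9999w>1$.
- Otherwise it survives the new step with probability $1/4$. It is then deleted with total probability at most
$$\frac34+\frac{1.9992\,w}{4}\le\Big(\frac3{2-4\kappa}+0.4998\Big)w<1.9999\,w .$$

The rounding can be derandomized. The global variables $\theta$ and $\psi$ matter only through comparisons with the at most $2^Ln$ numbers $\mu_v(X)$. We can therefore try each rule and one value from each resulting interval. Once these are fixed, the nodes make independent choices from sets of bounded size, and the fate of an edge depends only on the choices at its ends. The method of conditional expectations then applies.

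Run this procedure for every template with $L(\varepsilon)$ labels whose linear program is feasible, and output the smallest multicut found. By Lemma 2.1, some template satisfies the hypothesis of Lemma 3.1 with $|C|\le opt+\varepsilon n^2$. The output has size at most $1.9999(opt+2\varepsilon n^2)$, and Theorem 1.2 follows.

## 4. THE UNDIRECTED CASE AND LOWER BOUNDS

### 4.1. Undirected Graphs

Let $T$ have the labels $0,1,\dots,\lceil1/\varepsilon\rceil$, with a loop at each nonzero label and no other edges. Remove an optimal multicut, give each component with more than $\varepsilon n$ nodes its own nonzero label, and label all other nodes 0. This labeling is valid, and it has at most $\varepsilon n^2$ bad edges outside the multicut. Orient the edges arbitrarily. Lemma 3.1 then finds a fractional labeling of value at most $opt+2\varepsilon n^2$.

Keep an edge $uv$ exactly when some label $i\ne0$ has $\mu_u(i)>1/2$ and $\mu_v(i)>1/2$. All nodes on a path of kept edges share this label. By (c) with $X=Z=\{i\}$, the deleted edges form an undirected multicut.

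We claim that a deleted edge has
$$1-\delta(\mu_u,\mu_v)=\sum_{i\ne0}\mu_u(i)\mu_v(i)\le\tfrac12 .$$
This is clear if $\mu_u(i)\le1/2$ for all $i\neq0$. Otherwise $a=\mu_u(i)>1/2\ge\mu_v(i)=b$ for some $i\ne0$, and the sum is at most $ab+(1-a)(1-b)\le1/2$. By (a), at most $2\cdot opt+4\varepsilon n^2$ edges are deleted.

For the lower bound we use a theorem of Bansal and Khot [4]. Under the Unique Games Conjecture, for every $\zeta>0$, it is NP-hard to find an independent set of size $\zeta n$ in an $n$-node graph that has two disjoint independent sets of size $(\frac12-\zeta)n$.

Let $K$ be the edge set of such a graph, and let $G$ be the complete graph on its nodes. Keeping the cliques of $G$ on the two independent sets shows that $opt\le(\frac14+\zeta)n^2$. On the other hand, a multicut with fewer than $(1-\zeta)n^2/2$ edges leaves a component with more than $\zeta n$ nodes, and this component is an independent set of the given graph. For small $\zeta$ and $\varepsilon$, a dense ratio below 2 would produce such a multicut. This proves Theorem 1.3(i).

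### 4.2. Directed Graphs

Call a relation $R\subseteq W\times W$ *$\zeta$-mixing* if it meets $A\times B$ whenever $A,B\subseteq W$ both have density greater than $\zeta$. Let $R^d$ be the relation on $W^d$ that holds when $R$ holds in every coordinate.

**Lemma 4.1.** *If $R$ is $\zeta$-mixing, then $R^2$ is $4\zeta$-mixing.*

**Proof.** Let $A,B\subseteq W^2$ have density greater than $4\zeta$. Let $A'$ be the set of $a'$ for which $\{a:(a,a')\in A\}$ has density greater than $\zeta$. Let $B'$ be the set of $b$ for which $\{b':(b,b')\in B\}$ has density greater than $\zeta$. Both $A'$ and $B'$ have density greater than $3\zeta$.

Say that $a'$ is *linked* to $b$ if $(a,a')\in A$ and $(a,b)\in R$ for some $a$. Each $a'\in A'$ is linked to all but at most a $\zeta$ fraction of $W$, and hence to at least half of $B'$. So some $b\in B'$ is linked to at least half of $A'$, which is a set of density greater than $\zeta$. By mixing, there are an $a'$ in this set and a $b'$ with $(b,b')\in B$ and $(a',b')\in R$. Thus $R^2$ meets $A\times B$. ∎

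We use Lemma 4 of Manurangsi [15]. Under the Small Set Expansion Hypothesis, for every $\zeta>0$, it is NP-hard to distinguish the following two cases for a hypergraph.

- *Yes:* the nodes have a bisection in which each side contains at least a $\frac12-\zeta$ fraction of the hyperedges.
- *No:* every set of at most half of the nodes contains at most a $\zeta$ fraction of the hyperedges.

Let $W$ be the set of hyperedges, and let $R$ relate those that intersect. In the Yes case, $W$ has disjoint subsets $W_0,W_1$ of density at least $\frac12-\zeta$ with no pair of $R$ between them. In the No case $R$ is $\zeta$-mixing. Indeed, if $R$ misses $A\times B$, then the unions of $A$ and of $B$ are disjoint, so one of them has at most half of the nodes.

Let $d$ be a power of two, and put $\xi=d^2\zeta$. Let $G$ be the complete digraph on $V=W^d$, and let $K$ consist of the pairs of distinct nodes in $R^d$. By duplicating hyperedges we may assume $\xi n\ge2$.

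In the Yes case, order the $2^d$ classes $W_{i_1}\times\dots\times W_{i_d}$, and keep only the edges that go from a class to a later class. Every remaining path joins two different classes, and no pair of $K$ does so. Hence
$$opt\le n^2-\binom{2^d}{2}\Big(\frac12-\zeta\Big)^{2d}n^2\le\Big(\frac12+2^{-d}+2d\zeta\Big)n^2 .$$

In the No case, $R^d$ is $\xi$-mixing by repeated use of Lemma 4.1. Let $C$ be a multicut. Suppose that some node has both in-degree and out-degree greater than $3\xi n$ in $G-C$. Then it has disjoint sets of in-neighbors and of out-neighbors, each of size greater than $\xi n$. Mixing gives a $K$-path through the node, a contradiction.

So, by deleting at most $3\xi n^2$ further edges, we can make every node a source or a sink. Such a digraph has at most $n^2/4$ edges. Therefore
$$opt\ge n(n-1)-\frac{n^2}4-3\xi n^2\ge\Big(\frac34-4\xi\Big)n^2 .$$

Given $\rho<3/2$, choose $d$ large, and then $\zeta$ and $\varepsilon$ small. A multicut of size at most $\rho\cdot opt+\varepsilon n^2$ then distinguishes the two cases. This completes the proof of Theorem 1.3.
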